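# The boundary of a probability tree model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staged tree models, which include all discrete Bayesian networks, are usually studied inside the open probability simplex. When such a model is toric, its closure is homeomorphic to a polytope. We determine what replaces this polytope in general. For every staged tree, the closure of the model is a ball, and the zero patterns of its distributions decompose this ball into a regular CW complex. We characterise the trees for which the complex is that of a convex polytope, a class strictly larger than the toric one. For squarefree trees, the face poset alone determines the model and gives a formula for its maximum likelihood estimator. Such a model is toric if and only if each of its three-dimensional cells is a tetrahedron, a square pyramid, a triangular prism or a cube.

*Keywords:* Algebraic Statistics; Bayesian Networks; Regular CW Complexes; Staged Trees

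## 1. Introduction

A *staged tree* is a probability tree in which certain vertices are required to have the same transition probabilities (Smith and Anderson, 2008). Every discrete Bayesian network can be written in this way. Duarte and Görgen (2020) showed that the strictly positive distributions in a staged tree model are cut out by quadratic equations, and they gave a condition, now called *balance*, for the model to be toric. Away from the balanced case, the local sum-to-one conditions on the parameters cannot be dropped.

We ask what these conditions do when probabilities are allowed to vanish. *What is the boundary of a staged tree model, and how much of the model does it remember?* The parametrisation is in general not injective on the boundary, because the parameters of a stage are lost when the stage is no longer reached. The closed model is therefore a product of simplices with some faces collapsed, and it is not evident that it is even a manifold with boundary.

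For toric models the shape of the closure is classical. The moment map identifies it with a polytope, whose faces correspond to the possible supports (Barndorff-Nielsen, 1978; Rauh et al., 2011). Davies et al. (2023) study these polytopes for toric trees and their relation to the maximum likelihood estimator. Among Bayesian networks, this covers only the decomposable ones (Duarte and Solus, 2023). Further trees become toric after a linear change of coordinates (Görgen, Maraj and Nicklasson, 2022), but such a change need not respect the simplex and need not exist (Nicklasson, 2023). Ball and regularity theorems are known for other nonnegative parts of varieties (Gill et al., 2008; Basu et al., 2012; Galashin et al., 2022). We know of none for general staged trees or Bayesian networks.

Section 2 fixes notation. In Section 3 we prove that every closed staged tree model is a regular CW ball (Theorem 3). In Section 4 we show that a squarefree model can be reconstructed from its face poset (Theorem 4), and we decide when this poset belongs to a polytope (Theorem 6). In Section 5 we show that, for squarefree trees, being toric is detected in dimension three (Theorem 10). Section 6 treats an example and Bayesian networks, and Section 7 closes with two questions.

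## 2. Staged tree models

Let $\mathcal T$ be a finite rooted tree with leaf set $\Omega$, in which every inner vertex has at least two children. The inner vertices are partitioned into a set $\mathcal S$ of *stages*, and $s_0$ is the stage of the root. Each stage $s$ has its own set $L_s$ of *labels*, and the edges leaving any $v\in s$ are labelled bijectively by $L_s$. We write $L$ for the disjoint union of the sets $L_s$, $s(\ell)$ for the stage of a label $\ell$, and $v_\ell$ for the child of $v$ along $\ell$. The set of labels on the path from the root to $v$ is $\Lambda(v)$. The tree is *squarefree* if no root-to-leaf path visits a stage twice.

Let $\overline\Theta\subseteq\mathbb R^L$ be the product of the closed probability simplices on the sets $L_s$. Its dimension is $d=\sum_s(|L_s|-1)$. For $x\in\mathbb R^L$ we denote by $x_s$ the subvector indexed by $L_s$. The parametrisation $\psi:\overline\Theta\to\mathbb R^\Omega$ multiplies the parameters along each root-to-leaf path. The *model* $\mathcal M$ is the image of the strictly positive parameters. By compactness, its closure is $\overline{\mathcal M}=\psi(\overline\Theta)$.

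Let $p_{[v]}$ be the sum of $p_a$ over the leaves $a$ below or equal to $v$. A distribution $p$ equals $\psi(\theta)$ exactly when

$$p_{[v_\ell]}=\theta_\ell\,p_{[v]}\qquad\text{for all edges }(v,v_\ell).\tag{1}$$

It follows that $\overline{\mathcal M}$ is the zero set, in the closed simplex, of the model invariants $p_{[v]}p_{[w_\ell]}-p_{[v_\ell]}p_{[w]}$ of Duarte and Görgen (2020), where $v,w$ share a stage. Indeed, at such a zero we can define $\theta_s$ by (1) at any $v\in s$ with $p_{[v]}>0$, and arbitrarily if there is no such vertex.

We call $\mathcal M$ *toric* if it consists of all positive distributions $p$ with $\log p$ in some fixed linear space containing the constants. This corresponds to balance of the tree (Duarte and Görgen, 2020, Theorem 10), although our proofs do not use that fact.

## 3. The closed model is a ball

### 3.1. Supports and cells

We say that $B\subseteq L$ *reaches* a vertex $v$ if $\Lambda(v)\subseteq B$, and reaches a stage if it reaches one of its vertices. It *meets* the stage $s$ if $B\cap L_s\ne\emptyset$. A set is *full* if it meets every stage, and *admissible* if it meets exactly the stages that it reaches. The admissible sets, ordered by inclusion, form the *face poset* $\mathcal F_{\mathcal T}$.

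For a full set $A$, let $A^\flat$ be obtained by deleting the labels of all stages that $A$ does not reach. Then $A^\flat$ reaches the same vertices as $A$ and is admissible. Conversely, if an admissible set $B$ is enlarged to a full set $A$ using only stages not met by $B$, then $A^\flat=B$, by induction along paths.

Let $\Omega(B)$ be the set of leaves reached by an admissible set $B$. Every path from the root with labels in $B$ can be continued to a leaf within $B$. Hence

$$B=\bigcup_{a\in\Omega(B)}\Lambda(a),\tag{2}$$

and admissible sets satisfy $C\subseteq B$ if and only if $\Omega(C)\subseteq\Omega(B)$.

The *cell* $\mathcal M_B$ is the set of points of $\overline{\mathcal M}$ with support $\Omega(B)$. We obtain a staged tree $\mathcal T_B$ by keeping the vertices reached by $B$ and contracting each edge that leads to an only child. For any $U\subseteq L$ we put

$$\dim U=\sum_{s\in\mathcal S}\max(|U\cap L_s|-1,\,0).$$

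**Lemma 1.** *For $\theta\in\overline\Theta$ let $B(\theta)=(\operatorname{supp}\theta)^\flat$.*

1. *The point $\psi(\theta)$ lies in $\mathcal M_{B(\theta)}$. We have $\psi(\theta')=\psi(\theta)$ if and only if $\theta'_s=\theta_s$ for all stages $s$ met by $B(\theta)$.*
2. *For admissible $B$, the cell $\mathcal M_B$ is the model of $\mathcal T_B$ and has dimension $\dim B$. Its closure is the union of the cells $\mathcal M_C$ with $C\subseteq B$.*

*Proof.* Let $p=\psi(\theta)$. By (1), $p_{[v]}>0$ exactly when $B(\theta)$ reaches $v$. So $p$ determines $\theta_s$ on the stages met by $B(\theta)$, and these parameters determine every $p_{[v]}$ by induction on depth. This proves the first claim.

Next, $B(\theta)=B$ if and only if $\operatorname{supp}\theta_s=B\cap L_s$ for each stage met by $B$. This identifies $\mathcal M_B$ with the model of $\mathcal T_B$. Supports can only shrink in a limit, so the closure lies in the stated union. Conversely, let $B(\theta)\subseteq B(\theta')=B$. By the first claim, we may assume that $\theta$ agrees with $\theta'$ on all stages not met by $B(\theta)$. Then $\operatorname{supp}\theta\subseteq\operatorname{supp}\theta'$, so $\psi$ maps the open segment from $\theta$ to $\theta'$ into $\mathcal M_B$. ∎

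### 3.2. Changing the sum-to-one conditions

The idea is to let the size of the parameter vector of a stage vary, so that it becomes zero precisely when the stage is not reached. With linear size functions, this is how state-action frequencies of a discounted Markov decision process are formed (Derman, 1970; Müller and Montúfar, 2022). We need nonlinear ones as well.

**Lemma 2.** *Let $\|\cdot\|$ be the sum norm or the maximum norm. For each stage $s$, let $\rho_s:\mathbb R^L\to\mathbb R$ be nondecreasing in each coordinate and $\frac12$-Lipschitz for the maximum norm, with $\rho_s(0)\ge0$. Suppose that for all $x\ge0$:*

* *(R1) if $\operatorname{supp}x$ reaches $s$, then $\rho_s(x)>0$;*
* *(R2) if $\rho_s(x)>0$, then every admissible set containing $\operatorname{supp}x$ meets $s$.*

*Then there is a homeomorphism from $\overline{\mathcal M}$ onto*

$$K_\rho=\{x\in\mathbb R^L_{\ge0}\mid \|x_s\|=\rho_s(x)\text{ for all }s\}$$

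*which maps each cell $\mathcal M_B$ onto the set of points with support $B$.*

*Proof.* For $\theta\in\overline\Theta$, consider the map $G_\theta$ of $\mathbb R^L_{\ge0}$ given by $G_\theta(x)_s=\rho_s(x)\,\theta_s/\|\theta_s\|$. It is a contraction with constant $\frac12$. So it has a unique fixed point $x(\theta)$, which depends continuously on $\theta$ and lies in $K_\rho$. Every $x\in K_\rho$ arises in this way: take $\theta_s$ proportional to $x_s$ whenever $x_s\neq0$.

The iterates $x^j=G_\theta^j(0)$ increase to $x(\theta)$. By (R2) and induction, $\operatorname{supp}x^j\subseteq B(\theta)$. By (R1) and induction, $\operatorname{supp}x^j$ reaches every vertex of depth at most $j$ that $B(\theta)$ reaches. Hence $\operatorname{supp}x(\theta)=B(\theta)$.

Thus $x(\theta)$ determines $\theta_s$ on the stages met by $B(\theta)$. On all other stages $\rho_s(x(\theta))=0$, so changing $\theta_s$ there does not move the fixed point. By Lemma 1, the maps $\psi$ and $\theta\mapsto x(\theta)$ have the same fibres. Their images are therefore the same quotient of the compact space $\overline\Theta$. ∎

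A finite decomposition of a compact Hausdorff space into cells is a *regular CW complex* if the closure of each cell is a union of cells and is homeomorphic to a closed ball, with the cell corresponding to the open ball.

**Theorem 3.** *For every staged tree, the cells $\mathcal M_B$ form a regular CW complex with face poset $\mathcal F_{\mathcal T}$. In particular, $\overline{\mathcal M}$ is a closed $d$-dimensional ball with interior $\mathcal M$.*

*Proof.* By Lemma 1, it suffices to prove the last sentence and then apply it to each $\mathcal T_B$. We may assume $d>0$. Take the maximum norm, $\rho_{s_0}=1$, and

$$\rho_s(x)=\tfrac12\max_{v\in s}\ \min_{\ell\in\Lambda(v)}x_\ell\qquad(s\ne s_0).$$

For $x\geq 0$, this is positive exactly when $\operatorname{supp}x$ reaches $s$, so Lemma 2 applies.

Let $Y=\{y\in\mathbb R^L\mid\min_{\ell\in L_s}y_\ell=0\text{ for all }s\}$. Subtracting the mean in each stage identifies $Y$ with $\mathbb R^d$, by a homeomorphism that commutes with nonnegative scaling. For $y\in Y$, the contraction principle gives a unique solution $x=\xi(y)\in\mathbb R^L$ of

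$$x_\ell=\rho_{s(\ell)}(x)-y_\ell\qquad(\ell\in L),\tag{3}$$

and $\xi$ is continuous. Put $D=\{y\in Y\mid\xi(y)\ge0\}$. Then $\xi$ is a homeomorphism from $D$ onto $K_\rho$, whose inverse is found by solving (3) for $y$. In particular, $D$ is compact and nonempty.

We claim that

$$\xi(\kappa y)\text{ is strictly positive for all }y\in D\text{ and }0\le\kappa<1.\tag{4}$$

Write $x=\xi(y)$ and $x'=\xi(\kappa y)$. Iterating the right side of (3) for $\kappa y$, starting from $x$, gives an increasing sequence. So $x'\ge x\ge0$. For $\ell\in L_s$ we then have $y_\ell\le\rho_s(x)\le\rho_s(x')$, and therefore

$$x'_\ell=\rho_s(x')-\kappa y_\ell\ge(1-\kappa)\rho_s(x').$$

Thus $\operatorname{supp}x'$ contains all labels of every stage that it reaches. By induction on depth it equals $L$, which proves (4).

By (4) and continuity, $\kappa D\subseteq\operatorname{int}D$ for $0\le\kappa<1$. Every interior point lies in some such $\kappa D$. So $\operatorname{int}D$ is the set where $\xi$ is strictly positive, and it corresponds to $\mathcal M$.

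Finally, let $\gamma(y)=\inf\{c>0\mid y\in cD\}$. The set $\{\gamma\le1\}=D$ is compact and the set $\{\gamma<1\}=\operatorname{int}D$ is open. By homogeneity, $\gamma$ is continuous and positive away from the origin. The radial map $y\mapsto\gamma(y)\,y/|y|$, with $0\mapsto0$, is then a homeomorphism from $D$ onto the unit ball, and it takes interior to interior. ∎

## 4. Properties of the boundary

### 4.1. Recovering the model from its face poset

In this subsection $\mathcal T$ is squarefree. Then $\Lambda(a)$ is admissible for every leaf $a$, and by (2) these are the minimal elements of $\mathcal F_{\mathcal T}$. So the vertices of the complex are the leaves, and the vertex set of a cell is its support.

Let $\Omega_\ell$ be the set of leaves whose path uses the label $\ell$, and let $\Omega_s$ be the set of leaves whose path visits the stage $s$. For $u\in\mathbb R^\Omega_{>0}$ write $u(E)=\sum_{a\in E}u_a$. The maximum likelihood estimator is

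$$\Phi(u)_a=\prod_{\ell\in\Lambda(a)}\frac{u(\Omega_\ell)}{u(\Omega_{s(\ell)})}\tag{5}$$

(Duarte et al., 2021, Proposition 11). Its image is $\mathcal M$. Indeed, the fractions belonging to one stage sum to one, and for $u=\psi(\theta)\in\mathcal M$ they equal $\theta_\ell$ by (1).

For $E\subseteq\Omega$, let $\delta(E)$ be the least dimension of a cell having all elements of $E$ among its vertices. In a regular CW complex, dimension is rank in the face poset, so $\delta$ depends only on that poset.

**Theorem 4.** *The maximum likelihood estimator of a squarefree staged tree model is*

$$\Phi(u)_a=\prod_{E\ni a}u(E)^{h(E)},\qquad h(E)=-\sum_{F\subseteq E}(-1)^{|E\setminus F|}\,\delta(\Omega\setminus F).$$

*Consequently, any isomorphism between the face posets of two squarefree staged trees restricts to a bijection of leaves which carries one model onto the other. Two such trees on the same leaves have the same model if and only if their closed models allow the same supports.*

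*Proof.* Given $E\subseteq\Omega$, put $U=\bigcup_{a\in E}\Lambda(a)$. An admissible $B$ satisfies $E\subseteq\Omega(B)$ exactly when $U\subseteq B$, and then $\dim B\ge\dim U$. Add to $U$ one label from each stage that it does not meet. The resulting full set $A$ has $U\subseteq A^\flat\subseteq A$ and $\dim A=\dim U$. Hence

$$\delta(E)=\dim U=\#\{\ell\mid\Omega_\ell\cap E\neq\emptyset\}-\#\{s\mid\Omega_s\cap E\ne\emptyset\}.\tag{6}$$

Let $m(E)=\#\{\ell\mid\Omega_\ell=E\}-\#\{s\mid\Omega_s=E\}$. Then (5) reads $\Phi(u)_a=\prod_{E\ni a}u(E)^{m(E)}$, while (6) gives

$$\sum_{E\subseteq F}m(E)=d-\delta(\Omega\setminus F).$$

By Möbius inversion, $m(E)=h(E)$ for all nonempty $E$. The remaining claims follow because $\mathcal M$ is the image of $\Phi$. ∎

For Bayesian networks, the count on the right of (6) occurs in Steck and Jaakkola (2002) as an effective number of parameters. Earlier criteria for equality of staged tree models use operations on trees (Görgen and Smith, 2018) or the minimal Horn pair (Duarte et al., 2021, Corollary 16), whose matrix records the numbers $m(E)$. Theorem 4 shows that an unlabelled poset already contains this information. The analogous statement fails for log-linear models, since any two with the same oriented matroid have the same supports (Rauh et al., 2011, Corollary 19).

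**Example 5.** Squarefreeness is needed. The one-stage models $(\theta_0^2,\theta_0\theta_1,\theta_1)$ and $(\theta_0,\theta_0\theta_1,\theta_1^2)$ are different curves with the same three supports.

Nor do cells of bounded dimension suffice. Take $k$ independent binary variables, followed by a last binary variable with a separate stage for each of the $2^k$ outcomes. Merging the stages after $0\cdots0$ and $1\cdots1$ changes the model but no cell of dimension less than $k$.

### 4.2. Polytopal models

We call $\mathcal T$ *polytopal* if some homeomorphism from $\overline{\mathcal M}$ onto a convex polytope maps the cells onto the relatively open faces. We say that a label $\ell$ *forces* a stage $s$ if every admissible set containing $\ell$ meets $s$. In a squarefree tree this means $\Omega_\ell\subseteq\Omega_s$, by (2).

**Theorem 6.** *For any staged tree, the following are equivalent.*

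* *(a) The tree is polytopal.*
* *(b) The poset $\mathcal F_{\mathcal T}$ with a least element adjoined is a lattice.*
* *(c) The union of two admissible sets is admissible.*
* *(d) For every inner vertex $v$ other than the root, some label in $\Lambda(v)$ forces the stage of $v$.*

*Proof.* The faces of a polytope form a lattice, so (a) implies (b).

Assume (b). Let $U$ be the union of two admissible sets and let $J$ be their join. The set $U$ reaches every stage that it meets. Suppose it reaches a stage $s$ that it does not meet. Then $J\supseteq U$ contains some $\ell\in L_s$. Since $|L_s|\ge2$, there is a full set $A\supseteq U$ avoiding $\ell$. Now $A^\flat$ is admissible and contains $U$ but not $J$, a contradiction. This proves (c).

Assume (c), and suppose that (d) fails at $v\in s$. For each $\ell\in\Lambda(v)$, choose an admissible set which contains $\ell$ and does not meet $s$. Their union reaches $s$ without meeting it, contrary to (c).

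Assume (d). Take the sum norm, $\rho_{s_0}=1$, and

$$\rho_s(x)=\frac1{2|L|}\sum_{\ell\text{ forces }s}x_\ell\qquad(s\neq s_0).$$

Condition (R1) follows from (d), and (R2) from the definition of forcing. The set $K_\rho$ of Lemma 2 is now a compact intersection of the nonnegative orthant with an affine space. It is a polytope whose relatively open faces are the sets of constant support, which proves (a). ∎

## 5. Toric staged tree models

Toric models are polytopal by the moment map, but Section 6 shows that the converse fails. Still, by Theorem 4 the face poset of a squarefree tree must determine whether its model is toric. We now make this explicit.

### 5.1. Flat and additive functions

Throughout this section $\mathcal T$ is squarefree. Replacing each stage with $k$ labels by a chain of $k-1$ binary stages preserves both squarefreeness and the model. So we assume $L_s=\{s0,s1\}$ for all $s$.

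Then $\overline\Theta$ is a cube, and its faces correspond to the full sets. Each corner $\sigma\in\{0,1\}^{\mathcal S}$ selects a leaf, so we may evaluate any $f\in\mathbb R^\Omega$ at $\sigma$. We write $\partial_sf(\sigma)$ for the value of $f$ with $\sigma_s$ set to $1$, minus its value with $\sigma_s$ set to $0$.

Let $\chi_\ell$ be the indicator function of $\Omega_\ell$, and let $\alpha_s=\chi_{s0}+\chi_{s1}$ be that of $\Omega_s$. The function $\alpha_s$ does not depend on $\sigma_s$, and $\partial_sf$ vanishes wherever $\alpha_s$ does. Let $W$ be the span of the constants and the $\chi_\ell$, and let $N=\log\mathcal M+\mathbb R\cdot1\subseteq W$. The model is toric exactly when $N$ is a linear space.

Let $\sigma[v]$ be the corner obtained by overwriting $\sigma$ with the labels in $\Lambda(v)$. We call $f$ *flat* if

$$\partial_sf(\sigma[v])=\partial_sf(\sigma[w])\tag{7}$$

for all stages $s$, all $v,w\in s$ and all corners $\sigma$. The next lemma is a linearised form of balance, close to the regularity criterion of Görgen, Leonelli and Marigliano (2022).

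**Lemma 7.** *The set $N$ spans $W$. The model is toric if and only if every $\alpha_s$ is flat. In that case $N=W$, and this is the space of flat functions.*

*Proof.* The log-odds $\lambda_v=\log(p_{[v_{s1}]}/p_{[v_{s0}]})$ at the inner vertices $v\in s$, together with $\log\sum_ap_a$, are global smooth coordinates for $\log p\in\mathbb R^\Omega$. In these coordinates $N$ is given by $\lambda_v=\lambda_w$ for $v,w$ in a common stage. So $N$ is a closed submanifold.

The derivative of $\lambda_v$ in the direction $f$ at $\log\psi(\theta)$ is the difference of conditional expectations $\mathbb E_\theta(f\mid v_{s1})-\mathbb E_\theta(f\mid v_{s0})$. By squarefreeness, this is a polynomial of degree at most one in each coordinate of the cube. It is thus determined by its values $\partial_sf(\sigma[v])$ at the corners. Hence $f$ is flat if and only if it is tangent to $N$ at every point.

Since $\log\psi(\theta)=\sum_\ell\chi_\ell\log\theta_\ell$, the tangent space at this point contains the vectors

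$$\chi_{s1}/\theta_{s1}-\chi_{s0}/\theta_{s0}.\tag{8}$$

Varying $\theta$ shows that $N$ spans $W$. If the model is toric, then $N=W$, so the flat functions are the elements of $W$. These include every $\alpha_s$. Conversely, if every $\alpha_s$ is flat, then by (8) each tangent space equals $W$. So $N$ is open and closed in $W$, and $N=W$. ∎

Flatness passes to cells. For a face $A$ of the cube, the inner vertices of $\mathcal T_{A^\flat}$ are the vertices reached by $A$ whose stages are free coordinates of that face. Flatness on this cell means that (7) holds for these vertices and for the corners of $A$. The functions $\alpha_s$ of the cell are restrictions of those of $\mathcal T$. In particular, *every cell of a toric model is toric*.

A *square* is a two-dimensional cell with four vertices. Squares are the cells of those two-dimensional faces of the cube, with free coordinates $s,t$, on which $\alpha_s=\alpha_t=1$. If a square has diagonals $\{a,a'\}$ and $\{b,b'\}$, its *binomial* is $p_ap_{a'}-p_bp_{b'}$.

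We call $f$ *additive* if $f(a)+f(a')=f(b)+f(b')$ for every square. On one square this says $\partial_s\partial_tf=0$, which is flatness on that cell. So flat functions are additive. The main step is a converse.

**Proposition 8.** *If every $\alpha_r$ is additive, then every additive function is flat.*

*Proof.* We use induction on $d$, the cases $d\le1$ being trivial. The hypothesis passes to cells, so additive functions are flat on the cell of each facet of the cube. Hence, for any additive $g$, any stage $s$ and any $v,w\in s$,

$$\partial_sg(\sigma[v])=\partial_sg(\sigma[w])\quad\text{if }\sigma[v]\text{ and }\sigma[w]\text{ agree in a coordinate }t\ne s.\tag{9}$$

To see this, replace $\sigma_t$ by the common value. This changes neither $\sigma[v]$ nor $\sigma[w]$, and the facet fixing this value contains $\sigma$ and reaches $v$ and $w$.

Suppose that $f$ is additive and that $H(\sigma)=\partial_sf(\sigma[v])-\partial_sf(\sigma[w])$ is nonzero for some $v,w\in s$ and some $\sigma$.

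*Step 1: we may assume that all stages other than $s$ occur above $v$.* By (9), $\sigma[v]$ and $\sigma[w]$ differ in every coordinate except $s$. So every other stage occurs above $v$ or above $w$. Suppose that $t$ occurs above $v$ but not $w$, and that $t'$ occurs above $w$ but not $v$. The first term of $H$ is independent of $\sigma_t$ and the second of $\sigma_{t'}$, so $\partial_t\partial_{t'}H=0$. By (9), $H$ vanishes after flipping $\sigma_t$, $\sigma_{t'}$ or both. Then $H(\sigma)=0$, a contradiction. Exchanging $v$ and $w$ if necessary gives the claim.

Rename the labels so that the path to $v$ uses only zeros. Regard $\alpha_s$ and all $\partial_sg$ as functions on $Q=\{0,1\}^{\mathcal S\setminus\{s\}}$, and write $\mathbf0,\mathbf1\in Q$ for the constant vectors. These are the images of $\sigma[v]$ and $\sigma[w]$, so

$$\alpha_s(\mathbf0)=\alpha_s(\mathbf1)=1,\qquad\partial_sf(\mathbf0)\ne\partial_sf(\mathbf1).\tag{10}$$

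If $\alpha_s(\tau)=1$, then the path of $\tau$ passes through some $u\in s$, and $\tau[u]=\tau$ while $\tau[v]=\mathbf0$. So (9) gives

$$\partial_sg(\tau)=\partial_sg(\mathbf0)\quad\text{if }g\text{ is additive},\ \alpha_s(\tau)=1\text{ and }\tau\ne\mathbf1.\tag{11}$$

*Step 2: no $\alpha_r$ depends on the coordinate $s$.* Let $r\ne s$. As $r$ occurs above $v$, we have $\partial_s\alpha_r(\mathbf0)=0$. By (11), $\partial_s\alpha_r$ vanishes at every $\tau\neq\mathbf1$ with $\alpha_s(\tau)=1$, and it always vanishes where $\alpha_s=0$. It is independent of the coordinate $r$, so it also vanishes at $\mathbf1$.

*Step 3: $\alpha_s$ vanishes at every neighbour of $\mathbf1$ in $Q$.* Suppose that $\tau$ differs from $\mathbf1$ only in the coordinate $t$, and that $\alpha_s(\tau)=1$. Consider the face with free coordinates $s,t$ and all other coordinates equal to $1$. On it $\alpha_s=1$, and $\alpha_t$ is constant by Step 2. If $\alpha_t=1$, the face gives a square. If $\alpha_t=0$, then $\partial_tf=0$ on the face. Either way $\partial_s\partial_tf=0$ there. By (11) we get $\partial_sf(\mathbf1)=\partial_sf(\tau)=\partial_sf(\mathbf0)$, contrary to (10).

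*Step 4: the contradiction.* Flipping a coordinate that does not occur above $w$ leaves the path through $w$ intact. So, by Step 3, every stage other than $s$ occurs above $w$. Let $w'$ be the parent of $w$, let $t$ be its stage, and let $v'\in t$ be the vertex above $v$. Let $\eta$ be the zero corner of the whole cube. Step 3 and (10) give

$$\partial_t\alpha_s(\eta[w'])=1,\qquad\partial_t\alpha_s(\eta[v'])\le0.$$

But $\eta[w']$ and $\eta[v']$ agree in the coordinate $s\neq t$. This contradicts (9) for the stage $t$ and the additive function $\alpha_s$. ∎

### 5.2. A criterion in dimension three

**Lemma 9.** *A three-dimensional squarefree staged tree model is toric if and only if its face poset is that of a tetrahedron, a square pyramid, a triangular prism or a cube.*

*Proof.* Let $s,t$ be the two stages other than that of the root. If $\alpha_s$ is independent of $\sigma_t$, then below each child of the root $s$ is visited always or never. We may then reorder the tree so that $t$ comes last, without changing the parametrisation. The tree arises from a two-stage tree, whose model is a triangle or a square, by attaching $t$ to some leaves. The same applies with $s$ and $t$ exchanged.

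Up to renaming, this leaves one exceptional tree. Below one child of the root, $s$ comes first and $t$ follows only $s0$. Below the other, $t$ comes first and $s$ follows only $t0$. Counting admissible sets gives the following table.

| Tree | Vertices, edges, 2-cells | Type |
|---|---|---|
| triangle, $t$ at one leaf | $(4,6,4)$ | tetrahedron |
| triangle, $t$ at two leaves | $(5,8,5)$ | square pyramid |
| triangle, $t$ at all leaves; or square, $t$ at two adjacent leaves | $(6,9,5)$ | triangular prism |
| square, $t$ at all leaves | $(8,12,6)$ | cube |
| square, $t$ at one leaf | $(5,7,4)$ | not toric |
| square, $t$ at two opposite leaves | $(6,10,6)$ | not toric |
| square, $t$ at three leaves | $(7,11,6)$ | not toric |
| exceptional tree | $(6,10,6)$ | not toric |

The first four models are the full simplex, the hypersurface $p_1p_4=p_2p_3$ on five outcomes, and the independence models of formats $2\times3$ and $2\times2\times2$. All are toric. In each of the last four, the face $\sigma_t=0$ gives a square on which $\alpha_t$ is not additive, so the model is not toric by Lemma 7. Their cell counts differ from those of the first four. ∎

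**Theorem 10.** *For a squarefree staged tree, the following are equivalent.*

* *(a) The model $\mathcal M$ is toric.*
* *(b) Every closed three-dimensional cell is combinatorially a tetrahedron, a square pyramid, a triangular prism or a cube.*
* *(c) The binomial of every square vanishes on all of $\mathcal M$.*

*When these hold, the binomials of the squares cut out $\mathcal M$ in the open simplex.*

*Proof.* Cells of toric models are toric, so (a) implies (b) by Lemma 9.

Assume (b), and take a square coming from a face $A$ with free coordinates $s,t$. Let $r$ be another stage. If $\alpha_r$ is not identically zero on $A$, then freeing the coordinate $r$ gives a three-dimensional cell. This cell is toric by Lemma 9, so $\alpha_r$ is flat on it by Lemma 7. In either case $\alpha_r$ is additive on the square. On $A$, one of $\chi_{r0},\chi_{r1}$ equals $\alpha_r$ and the other is zero. The indicators of the labels of $s$ and $t$ are also additive there, as each depends on one coordinate. Thus all of $W$ is additive, and (c) follows from $\log\mathcal M\subseteq W$.

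Assume (c). Then $N$ consists of additive functions, and so does its span $W$. By Proposition 8, the additive functions are exactly the flat ones, and they include every $\alpha_r$. Lemma 7 gives (a), and shows that $N$ is the space of additive functions. This is the final claim. ∎

## 6. An example and connections to graphical models

We adapt the cell culture example of Duarte and Görgen (2020), leaving out the recovery step. The environment is hostile or benign, and activity is independently high or low. A damaged cell then dies or survives, with probabilities that do not depend on its history. Three rules for damage give three different geometries.

* If damage occurs exactly in a hostile environment, the closed model is a triangular prism. It is toric.
* If damage occurs when the environment is hostile *or* activity is high, each of these two labels forces the last stage. By Theorem 6 the closed model is polytopal: it is a cube with one edge contracted. By Lemma 9 it is not toric.
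* If damage occurs when the environment is hostile *and* activity is high, neither label forces the last stage. The closed model is a ball bounded by two triangles and two squares. The squares share two edges, so it is not polytopal.

Now let $G$ be a directed acyclic graph on topologically ordered vertices $1,\dots,n$, each carrying a finite variable with at least two states. Write $\operatorname{fa}(i)=\operatorname{pa}(i)\cup\{i\}$, where $\operatorname{pa}(i)$ is the set of parents. The Bayesian network of $G$ is the model of a squarefree tree with stages $(i,x_{\operatorname{pa}(i)})$ and labels $(i,x_{\operatorname{fa}(i)})$.

**Corollary 11.** *The closure of a discrete Bayesian network is a regular CW ball, whose face poset determines the model up to relabelling the outcomes. It is polytopal if and only if the parents of each vertex are pairwise adjacent.*

*Proof.* The first claim follows from Theorems 3 and 4. A label $(j,x_{\operatorname{fa}(j)})$ on the path to a vertex of stage $(i,x_{\operatorname{pa}(i)})$ forces that stage exactly when $\operatorname{pa}(i)\subseteq\operatorname{fa}(j)$. So Theorem 6(d) asks that each $i>1$ have some $j<i$ with this property. If so, every $\operatorname{fa}(i)$ is a clique by induction. Conversely, if $\operatorname{pa}(i)$ is a clique, take $j$ to be its last element, or $j=1$ if it is empty. ∎

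These graphs give the decomposable models, which are toric. So the second of our three geometries cannot occur for Bayesian networks. For the binary collider $X\to Z\leftarrow Y$, an admissible set consists of a product support for $(X,Y)$ and a support for $Z$ at each of its points. The cells are therefore counted by dimension by

$$4(2+q)+4q(2+q)^2+q^2(2+q)^4=8+20q+32q^2+36q^3+24q^4+8q^5+q^6.$$

The boundary is a non-polytopal regular cell decomposition of the five-dimensional sphere.

## 7. Discussion

Every staged tree model has a regular CW ball in place of the polytope of a toric model, and for squarefree trees its face poset is a complete invariant. Two questions remain open here.

First, which regular CW spheres are boundaries of squarefree staged tree models? By Theorem 4, an intrinsic answer would classify these models without reference to any tree.

Second, staged tree models belong to the larger class of discrete models with rational maximum likelihood estimator (Duarte et al., 2021). Is the closure of every model in that class a ball? Our proof uses the order in which stages are reached along paths, so it does not apply as it stands.
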